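# A Short Proof of a Corrected Shrinking Projection Theorem for Variational Inequalities in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gao and Zhou stated a strong convergence theorem for a shrinking projection method in uniformly convex and uniformly smooth Banach spaces, for continuous operators satisfying two sign conditions. We show that the statement is false as printed. Assuming that a solution exists, and taking the averaging step in the dual space, we prove its conclusion in three short steps from two elementary lemmas. In Hilbert spaces the averaging step is unchanged, so the proof covers the original algorithm whenever a solution exists. We also show that Hilbert spaces are the only spaces in which the original algorithm has the asserted limit for all such solvable problems.

**Keywords:** shrinking projection method; variational inequalities; generalized projection; duality mapping

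**Classification:** AMS(2000) 47H05; 47H09; 47J25

## 1 Introduction and preliminaries

In what follows, $X$ is a real, uniformly convex and uniformly smooth Banach space with dual $X^*$, and $C\subset X$ is nonempty, closed and convex. For $T:C\to X^*$, the variational inequality problem asks for a point $x\in C$ with

$$\langle Tx,\,w-x\rangle\ge 0,\quad \forall\, w\in C. \tag{1}$$

We write $F=VI(C,T)$ for its solution set. The duality mapping $J$, the functionals $V,V_2$ and the generalized projection $\pi$ are recalled below.

Fan [1] studied a Mann iteration for (1) when, for some $\beta>0$, the mapping $J-\beta T$ is compact and

$$\langle Tx,\,J^{-1}(Jx-\beta Tx)\rangle\ge0,\quad \forall\,x\in C, \tag{2}$$

$$\langle Tx,\,p\rangle\le 0,\quad \forall\,x\in C,\ p\in F. \tag{3}$$

To replace compactness by continuity, Gao and Zhou [2] used the shrinking projection method of Takahashi, Takeuchi and Kubota [3]. Given $x_0\in X$ and $\{\alpha_n\}\subset(0,1]$, put $C_1=C$ and, for $n\ge1$,

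$$\begin{cases}x_n=\pi_{C_n}Jx_0,\\ z_n=\pi_C(Jx_n-\beta Tx_n),\\ C_{n+1}=\{w\in C_n:\ V_2(y_n,w)\le V_2(x_n,w)\},\end{cases} \tag{4}$$

where $y_n$ is the primal average

$$y_n=(1-\alpha_n)x_n+\alpha_nz_n. \tag{P}$$

The point $x_1$ is not displayed in [2], and we take it as in the proof given there. The main result of that paper reads as follows.

**Assertion** ([2, Theorem 2]) If (2) and (3) hold, $J-\beta T$ is continuous and $\liminf\alpha_n>0$, then the sequence defined by (4) and (P) converges strongly to $\pi_FJx_0$.

**Question** In which spaces is the Assertion true, and how little is needed to prove it?

The Assertion cannot be proved as printed, for two independent reasons.

- The set $F$ may be empty (Example 2). The proof in [2] takes its nonemptiness from [1], where compactness is assumed.
- Even when $F\neq\emptyset$, the sets $C_n$ may lose every solution (Example 1). The proof in [2] relies on the convexity of $V_2$ in its first variable [2, Lemma 3], which fails in that example.

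We therefore assume $F\ne\emptyset$ and use the dual average

$$Jy_n=(1-\alpha_n)Jx_n+\alpha_nJz_n. \tag{D}$$

It coincides with (P) if $X$ is a Hilbert space or $\alpha_n=1$. With these two corrections, Theorem 1 gives the full conclusion of the Assertion. Theorem 2 shows what remains true for (P) in a general $X$. Theorem 3 shows that Theorem 1 already covers every space in which the Assertion holds for all solvable problems.

The scheme with (D) is of a known type. Dual averages were used by Matsushita and Takahashi [4], and Liu [5] studied (1) together with a fixed point problem, also building on [1]. The shortest convergence arguments we know are those of Kimura and Takahashi [6], through Mosco convergence, and of Qin, Cho and Kang [7], through a Cauchy estimate. We borrow the Cauchy estimate, and we apply the cutting inequality at the limit point as in [6].

Those arguments concern fixed points. To apply them to (1), one rewrites (1) as a fixed point problem for $\pi_C(J-\beta T)$ and verifies that this mapping is closed and relatively quasi-nonexpansive. Our proof works with (1) directly. It uses neither the fixed point reformulation, nor the continuity of $\pi_C$, nor a prior proof that $F$ is closed and convex. The auxiliary norm inequalities of [2], weakly convergent subsequences, the K-K property and Mosco convergence are also unnecessary.

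We now fix notation. The normalized duality mapping is determined by $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$. We use these textbook facts [8]: $J:X\to X^*$ is a homogeneous, strictly monotone homeomorphism, and $J$ and $J^{-1}$ are the derivatives of $\frac12\|\cdot\|^2$ on $X$ and $X^*$ respectively. Following Alber [9], put

$$V(\phi,x)=\|\phi\|^2-2\langle\phi,x\rangle+\|x\|^2,\qquad V_2(x,y)=V(Jx,y).$$

The functional $V$ is continuous and strictly convex in each variable, and $V(\phi,x)\ge(\|\phi\|-\|x\|)^2$. Since $X$ is reflexive, $V(\phi,\cdot)$ has exactly one minimizer on each nonempty closed convex set. For any set $K$ on which there is exactly one minimizer, we denote it by $\pi_K\phi$.

The following two lemmas are due to Alber [9] and to Kamimura and Takahashi [10]. We include their proofs.

**Lemma 1** Let $K\subset X$ be nonempty, closed and convex, and let $z=\pi_K\phi$. Then for all $w\in K$,

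$$V(\phi,w)-V(\phi,z)-V_2(z,w)=2\langle\phi-Jz,\,z-w\rangle\ge0 .$$

**Proof** The equality follows by expanding $V$. The quantity $2\langle\phi-Jz,z-w\rangle$ is the derivative at $s=0$ of $V(\phi,z+s(w-z))$, and this function attains its minimum over $[0,1]$ at $0$. ∎

**Lemma 2** If $\{b_n\}$ is bounded and $V_2(a_n,b_n)\to0$, then $a_n-b_n\to0$.

**Proof** We have $\|a_n\|-\|b_n\|\to0$. Arguing by subsequences, we may assume that both norms tend to some $r$. The case $r=0$ is trivial. If $r>0$, then $\langle Ja_n,b_n\rangle\to r^2$, so

$$\|a_n\|+\|b_n\|\ge\|a_n+b_n\|\ge\langle Ja_n,a_n+b_n\rangle/\|a_n\|\to2r.$$

Uniform convexity gives $a_n-b_n\to0$. ∎

## 2 Main results

**Theorem 1** Let $X$ be uniformly convex and uniformly smooth, and let $C\subset X$ be closed and convex. Suppose that $T:C\to X^*$ satisfies (2) and (3), that $J-\beta T$ is continuous, and that $F\ne\emptyset$. Let $\{\alpha_n\}\subset(0,1]$ satisfy $\limsup\alpha_n>0$. Then for every $x_0\in X$, the sequence given by (4) and (D) is well defined and converges strongly to $\pi_FJx_0$.

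In particular, the same holds for (4) and (P) if $X$ is a Hilbert space or $\alpha_n\equiv1$.

**Proof** Write $\phi_n=Jx_n-\beta Tx_n$. Each $C_n$ is closed and convex, since $V_2(y_n,w)-V_2(x_n,w)$ is continuous and affine in $w$.

1) *Show that $F\subset C_n$ for all $n$.*

Suppose that $F\subset C_n$, so that $x_n$ is defined, and let $p\in F$. By (2),

$$\|\phi_n\|^2=\langle\phi_n,J^{-1}\phi_n\rangle\le\langle Jx_n,J^{-1}\phi_n\rangle\le\|x_n\|\,\|\phi_n\|,$$

so $\|\phi_n\|\le\|x_n\|$. By (3), $\langle\phi_n,p\rangle\ge\langle Jx_n,p\rangle$. Together with Lemma 1, these give

$$V_2(z_n,p)\le V(\phi_n,p)\le V_2(x_n,p). \tag{5}$$

Since $V(\cdot,p)$ is convex, (D) yields $V_2(y_n,p)\le V_2(x_n,p)$. Thus $p\in C_{n+1}$.

2) *Show that $x_n\to q=\pi_DJx_0$, where $D=\bigcap_nC_n$.*

The numbers $d_n=V(Jx_0,x_n)$ are nondecreasing, and $d_n\le V(Jx_0,w)$ for every $w\in D$. As $D\neq\emptyset$, the sequence $\{d_n\}$ converges and $\{x_n\}$ is bounded. For $m\ge n$ we have $x_m\in C_n$, so Lemma 1 gives

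$$V_2(x_n,x_m)\le d_m-d_n\to0\quad(n\to\infty).$$

By Lemma 2, $\{x_n\}$ is a Cauchy sequence. Its limit $q$ lies in $D$, and $V(Jx_0,q)=\lim d_n\le V(Jx_0,w)$ for all $w\in D$.

3) *Show that $q\in F$.*

Since $q\in C_{n+1}$, we have $V_2(y_n,q)\le V_2(x_n,q)\to0$, and $y_n\to q$ by Lemma 2. Hence

$$\alpha_n(Jz_n-Jx_n)=Jy_n-Jx_n\to0,$$

so $z_n\to q$ along a subsequence on which $\alpha_n$ is bounded away from $0$. For $w\in C$, Lemma 1 gives $\langle\phi_n-Jz_n,\,z_n-w\rangle\ge0$. Since $\phi_n\to Jq-\beta Tq$, passing to the limit along this subsequence gives $\beta\langle Tq,w-q\rangle\ge0$.

Thus the unique minimizer $q$ of $V(Jx_0,\cdot)$ on $D$ belongs to the subset $F$. It is therefore the unique minimizer on $F$, that is, $q=\pi_FJx_0$. ∎

The proof of the corrected theorem is complete. The remaining results concern the uncorrected statement.

**Remark 1** Under (2) and (3), $F=\{p\in C:\langle Tx,p\rangle\le0\ \ \forall\,x\in C\}$, so $F$ is closed and convex. One inclusion is (3). For the other, let $p$ belong to the right side and put $u=J^{-1}(Jp-\beta Tp)$. Then $\langle Jp-Ju,p-u\rangle=\beta\langle Tp,p-u\rangle\le0$ by (2). Strict monotonicity gives $u=p$, so $Tp=0$ and $p\in F$.

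**Theorem 2** Assume the hypotheses of the Assertion, and use (4) with (P). Suppose that all the sets $C_n$ are defined and have a common point, which is the case if $0\in C$. Then $\{x_n\}$ converges strongly to a point of $F$. This point is $\pi_FJx_0$ if and only if $\pi_FJx_0$ belongs to every $C_n$.

**Proof** Step 2) above needs only $D\ne\emptyset$. Step 3) applies with $\alpha_n(z_n-x_n)=y_n-x_n\to0$. Hence $x_n\to q=\pi_DJx_0\in F$. The point $\pi_FJx_0$ exists by Remark 1. If it lies in $D$, then $V(Jx_0,q)\le V(Jx_0,\pi_FJx_0)$, so it equals $q$. The converse holds because $q\in D$.

If $0\in C$, the derivation of (5) is valid for $p=0$ and gives $\|z_n\|\le\|x_n\|$. Then $\|y_n\|\le\|x_n\|$, so $0\in C_{n+1}$ by induction. ∎

**Example 1** (*The Assertion fails although $F\neq\emptyset$.*) Let $X=\mathbb R^2$ with the $\ell^3$ norm, so that $J\xi=(\xi_1|\xi_1|,\,\xi_2|\xi_2|)/\|\xi\|$ for $\xi\ne0$. Put

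$$x=16\,(9,10),\qquad u=9\,(12,1),\qquad p=(-4000,0),\qquad C=\operatorname{conv}\{x,u,p\}.$$

Take $\beta=1$, $\alpha_n\equiv\frac12$, $x_0=x$, and the continuous operator

$$T\xi=\Big(0,\ \tfrac{1591}{1600}\,(J\xi)_2\Big).$$

Since $\xi_2\ge0$ on $C$, and $J$ and $J^{-1}$ preserve the signs of coordinates, (2) holds. We have $Tp=0$, while $\langle T\xi,p-\xi\rangle<0$ for $\xi\in C\setminus\{p\}$. Thus $F=\{p\}$, and (3) holds with equality.

Let $c=1729^{1/3}\in(12,13)$. From $9^3+10^3=12^3+1^3=1729$ we get

$$\|x\|=16c,\qquad \|u\|=9c,\qquad Jx=(1296,1600)/c,\qquad Ju=(1296,9)/c=Jx-Tx.$$

Hence $x_1=x$, $z_1=u$, and (P) gives $y_1=(126,\,84.5)$. Since $\|y_1\|<138$, we have $(Jy_1)_1>126^2/138>115$. On the other hand, $(Jx)_1<108$ and $\|x\|<208$. Therefore

$$V_2(y_1,p)-V_2(x,p)=\|y_1\|^2-\|x\|^2+8000\big((Jy_1)_1-(Jx)_1\big)>56000-208^2>0 .$$

So the only solution lies outside the closed set $C_2$, and $\{x_n\}$ cannot converge to it. In fact, Theorem 2 and the compactness of $C$ show that some $C_n$ is empty. Since $V_2(u,p)\le V_2(x,p)$, the example also shows that $V_2(\cdot,p)$ is not convex.

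**Example 2** (*The hypotheses of the Assertion allow $F=\emptyset$.*) Let $B$ be the closed unit ball of $\ell^2$. Consider the Kakutani-type map [11]

$$f(k)=\big(\sqrt{1-\|k\|^2},\,k_1,k_2,\dots\big),\quad k\in B.$$

It is continuous and $\|f(k)\|=1$. It has no fixed point, since a fixed point would have norm $1$ and all coordinates $0$. In the Hilbert space $\mathbb R\times\ell^2$, take $C=\{4\}\times B$, $\beta=1$ and $T(4,k)=(2,\,k-f(k))$. For $x=(4,k)$,

$$\langle Tx,x-Tx\rangle=3+\langle k,f(k)\rangle>0,\qquad \langle Tx,(4,f(k))-x\rangle=-\|k-f(k)\|^2<0 .$$

Thus (2) holds, $F=\emptyset$, and (3) is vacuous.

Finally, we show that the failure in Example 1 occurs in every non-Hilbert space of our class. Other characterizations of Hilbert spaces through linearity properties of $J$ can be found in [12,13].

**Theorem 3** Let $X$ be uniformly convex and uniformly smooth. The Assertion holds in $X$ for all $C,T,\beta,x_0,\{\alpha_n\}$ satisfying its hypotheses and $F\ne\emptyset$ if and only if $X$ is a Hilbert space.

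**Proof** Sufficiency is contained in Theorem 1. Conversely, suppose that the Assertion holds for all such data.

1) *Show that if $\langle Jx-Ju,u\rangle>0$ and $y=(1-\alpha)x+\alpha u$ with $0<\alpha<1$, then $Jx-Jy\in\mathbb R\,(Jx-Ju)$.*

Put $t=Jx-Ju$. By monotonicity, $\langle t,x\rangle\ge\langle t,u\rangle>0$. Fix $p\in\ker t$ and let $C=\operatorname{conv}\{x,u,p\}$, so that $\langle t,\xi\rangle>0$ on $C\setminus\{p\}$. The function

$$g(\xi,s)=\langle t,\,J^{-1}(J\xi-st)\rangle=-\tfrac12\,\tfrac{\partial}{\partial s}\|J\xi-st\|^2$$

is continuous, is strictly decreasing in $s$, and vanishes where $\|J\xi-st\|$ is minimal in $s$. It therefore has a unique zero $s(\xi)$. This zero is continuous in $\xi$, because the signs of $g$ at $s(\xi)\pm\varepsilon$ persist near $\xi$. From $g(\xi,0)=\langle t,\xi\rangle$ and $g(x,1)=\langle t,u\rangle>0$ we obtain $s(p)=0$, $s>0$ on $C\setminus\{p\}$, and $s(x)>1$.

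Let $h=\min\{s,1\}$, $T\xi=h(\xi)\,t$ and $\beta=1$. Then $T$ is continuous, and (2) holds because $h(\xi)\,g(\xi,h(\xi))\ge0$. Also $Tp=0$, while $\langle T\xi,p-\xi\rangle<0$ for $\xi\neq p$. So $F=\{p\}$, and (3) holds with equality.

With $x_0=x$ and $\alpha_n\equiv\alpha$, the scheme (4), (P) gives $x_1=x$, $z_1=u$ and $y_1=y$. Convergence to $p$ forces $p\in C_2$, that is,

$$2\langle Jx-Jy,\,p\rangle\le\|x\|^2-\|y\|^2 .$$

As $p\in\ker t$ was arbitrary, $Jx-Jy$ vanishes on $\ker t$, and so it is a multiple of $t$.

2) *Show that $J(u+v)-Ju\in\mathbb R\,Jv$ whenever $v\ne0$ and $\langle Jv,u\rangle\ge0$.*

First let $\langle Jv,u\rangle>0$. As $r\to\infty$,

$$t_r=\frac{J(u+rv)-Ju}{r}=J\Big(v+\frac ur\Big)-\frac{Ju}{r}\to Jv .$$

For large $r$, step 1) thus applies to $x=u+rv$ and $y=u+v$, and gives $J(u+v)-Ju\in\mathbb R\,t_r$. Since $Jv\ne0$, the claim follows in the limit. If $\langle Jv,u\rangle=0$, replace $u$ by $u+\varepsilon v$ and let $\varepsilon\downarrow0$.

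3) *Show that $X$ is a Hilbert space.*

Every two-dimensional subspace has a basis $u,v$ with $\langle Jv,u\rangle=0$. For $a\in\mathbb R$ and $b\ne0$, apply step 2) to $au$ and $bv$, and evaluate at $u$. This gives

$$\tfrac12\,\tfrac{\partial}{\partial a}\|au+bv\|^2=\langle J(au+bv),u\rangle=a\|u\|^2 .$$

Integrating, we get $\|au+bv\|^2=a^2\|u\|^2+b^2\|v\|^2$, which is also true for $b=0$. Hence the parallelogram law holds in $X$, and by the Jordan–von Neumann theorem [14] the norm comes from an inner product. ∎
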